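# The Price of the No-Crossing Constraint in Multi-Agent Persistent Monitoring on a Line

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ agents that monitor finitely many targets on a line, and ask how much is lost if they may touch but not pass one another. Sensing decays linearly with distance, detections are independent, and sensing ranges may differ. The loss is measured in capacity: the threshold factor by which uncertainty growth rates can be scaled while the cost stays bounded. When the order of the agents is prescribed, we determine the worst-case loss factor exactly for every $N$. It lies between $\log_2(N+1)$ and $\lceil\log_2(N+1)\rceil$. When the order may be chosen before the mission, we show that the worst-case loss factor is $O(\sqrt{\log N})$, and that this is tight up to a power of $\log\log N$. Both lower bounds use widely differing sensing ranges.

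## I. Introduction

Mobile sensors are deployed along rails, cables and pipelines to watch locations whose state keeps changing. In the *persistent monitoring* model of Cassandras, Lin and Ding [1], each location accumulates uncertainty, which nearby agents remove. Zhou, Yu, Andersson and Cassandras [2] study this model for a finite set of targets, which they interpret as the queues of a polling system. Later work treats targets with stochastic internal states [3] and moving targets [4].

Agents sharing a track cannot overtake each other. The formulation in [2] gives each agent its own sensing range and includes a no-crossing constraint. Proposition 3 of [2], following [1], asserts that agents never meet on an optimal trajectory, which suggests that the constraint is harmless. For equal ranges it does cost nothing, since two agents can exchange roles instead of crossing. For unequal ranges the assertion can fail (Section VI), and we ask *how large a load an ordered team can sustain, compared with a team that may cross*.

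Unequal speeds have been studied in fence patrolling [5], [6]. For static sensors of unequal range, Gaspers et al. [7] compare order-preserving and unrestricted barrier covers in terms of total movement. We know of no earlier bound on the capacity lost to a fixed order in persistent monitoring, beyond the factor $N$ obtained by letting the agents work one at a time.

We answer the question in two forms, both worst-case over all ranges and target sets. For a prescribed order, the loss factor is exactly a fractional covering number, equal to $\log_2N+O(1)$. For the best order, it is $(\log N)^{1/2+o(1)}$. Thus choosing the order reduces the worst-case loss substantially for large teams, but cannot keep it bounded.

Section II defines capacity and the two loss factors. Section III treats a prescribed order. Section IV constructs a good order, and Section V gives instances on which every order performs poorly. Section VI contains two examples.

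## II. Problem Formulation

We use the model of [2]. Agent $j\in\{1,\dots,N\}$ has position $s_j(t)\in[0,L]$, speed $|\dot s_j|\le1$ and range $r_j>0$. We number the agents so that $r_1\ge\dots\ge r_N$. Targets lie at $x_1,\dots,x_M\in(0,L)$, with $M>N$, and are detected with probability

$$P_i(\mathbf s)=1-\prod_{j=1}^N\big(1-p_{ij}(s_j)\big),\qquad p_{ij}(s)=\max\Big\{1-\frac{|s-x_i|}{r_j},0\Big\}.$$

The uncertainty $R_i\ge0$ obeys $\dot R_i=A_i-B_iP_i(\mathbf s)$, except that it stays at zero when this rate would make it negative. Here $B_i>A_i>0$. The cost is $J=\frac1T\int_0^T\sum_iR_i(t)\,dt$.

Let $\mathcal S=[0,L]^N$. For an order $\pi$ of the agents, the no-crossing constraint confines the team to

$$\mathcal S_\pi=\{\mathbf s\in\mathcal S:\ s_{\pi(1)}\le\dots\le s_{\pi(N)}\}.$$

For $\mathcal X=\mathcal S$ or $\mathcal S_\pi$, define the *capacity*

$$C(\mathcal X)=\max_\mu\ \min_i\ \frac{B_i}{A_i}\,\mathbb E_\mu P_i(\mathbf s),\tag{1}$$

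where $\mu$ ranges over probability distributions on $\mathcal X$. By compactness and Carathéodory's theorem, a finitely supported maximizer exists. The name is justified by a standard time-sharing argument (compare [8], [9]).

**Proposition 1:** Multiply all $A_i$ by $c>0$, and start from any state with $\mathbf s(0)\in\mathcal X$. If $c<C(\mathcal X)$, some trajectory in $\mathcal X$ keeps every $R_i$ bounded for all time. If $c>C(\mathcal X)$, the optimal cost over trajectories in $\mathcal X$ grows at least linearly in $T$.

**Proof.** Let $c>C(\mathcal X)$. Applying (1) to the occupation measure of a trajectory on $[0,t]$ gives $\sum_iR_i(t)\ge t\,(c-C(\mathcal X))\min_iA_i$.

Let $c<C(\mathcal X)$. Cycle through the support of a maximizer $\mu$ along straight segments, which stay in the convex set $\mathcal X$. Dwell at each point for a time proportional to its probability. If the dwell times are long enough, each $cA_i-B_iP_i$ has negative integral over a cycle. Its integrals over all time intervals are then bounded above, and hence so is $R_i$. ∎

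Write $C=C(\mathcal S)$ and $C_\pi=C(\mathcal S_\pi)$. The loss factors for a prescribed order and for the best order are

$$\kappa_N=\sup\ \max_\pi\frac{C}{C_\pi},\qquad \kappa_N^*=\sup\ \min_\pi\frac{C}{C_\pi},$$

with suprema over all instances with $N$ agents.

We will often position only some agents, consistently with $\pi$, and call the others *idle*. Idle agents can always be inserted without violating $\pi$, and they can only increase $P_i$.

Our lower bounds use a discrete model. A *site system* consists of $N$ agents and a finite ordered set of sites. Each agent and each site has a positive integer *level*. An agent *qualifies* for a site if its level is at most that of the site. A *placement* maps agents to sites, and it *serves* the sites that receive a qualified agent. It is *ordered* if it is nondecreasing with respect to $\pi$.

Let $V$ be the largest number such that some random placement serves each site with probability at least $V$. Define $V_\pi$ in the same way using ordered placements.

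**Lemma 1:** For every site system and every $\varepsilon\in(0,1)$, there is a monitoring instance with the same agents such that $C\ge2(1-\varepsilon)V$, and $C_\pi\le2(V_\pi+\varepsilon)$ for all $\pi$.

**Proof.** Take an integer $H\ge N/\varepsilon$ and put $\theta=\varepsilon/(3H)$. Give agents of level $m$ the range $\theta^m$. Replace each site of level $m$ by a cluster of $H$ targets with spacing $3\theta^{m+1}$, $A_i=1$ and $B_i=2$. Arrange the clusters in the order of the sites, more than $2$ apart.

A cluster of level $m$ has width at most $\varepsilon\theta^m$. A qualified agent inside it therefore detects each of its targets with probability at least $1-\varepsilon$. This gives the first inequality.

Given $\mathbf s\in\mathcal S_\pi$, map each agent to its nearest cluster, breaking ties to the left. This is an ordered placement, and no agent senses any other cluster. An unqualified agent senses at most one target of its cluster. The average of $P_i$ over an unserved cluster is thus at most $N/H\le\varepsilon$, which gives the second inequality. ∎

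## III. Capacity Under a Prescribed Order

A finite nonempty set $S$ of positive integers is a *Schreier set* [10] if $|S|\le\min S$. These sets arise because agents $1,\dots,|S|$ can replace the agents in $S$ in any order. Let $\chi_N$ be the minimum of $\sum_Sy_S$ over weights $y_S\ge0$ on the Schreier subsets of $\{1,\dots,N\}$, subject to $\sum_{S\ni j}y_S\ge1$ for every $j$.

**Lemma 2:** With $h=\lceil N/2\rceil$ and $\ell=\lceil\log_2h\rceil$, we have $\chi_N=\ell+(N+1-2^\ell)/h$.

**Proof.** By linear programming duality, $\chi_N$ is the maximum of $\sum_{j\le N}w_j$ over all $w\ge0$ giving each Schreier set weight at most $1$.

Extend a feasible $w$ by zeros, and let $w^*$ be its nonincreasing rearrangement. Among the indices of the $2j-1$ largest entries, at least $j$ are $\ge j$, and any $j$ of these form a Schreier set. Hence $w_j^*+\dots+w_{2j-1}^*\le1$.

The concave sequence $F(j)=w_1^*+\dots+w_{j-1}^*$ thus satisfies $F(1)=0$ and $F(2j)-F(j)\le1$, so $F(2^\ell)\le\ell$. Since $h\le2^\ell<2h\le N+1$, its average slope on $[2^\ell,N+1]$ is at most its average slope on $[h,2h]$, which is at most $1/h$. This proves the upper bound.

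Conversely, define $F$ on $(0,2h]$ by linear interpolation of the values $F(2^ih)=i$ for integers $i\le1$. Continue it with slope $1/h$ up to $N+1$. The weights $w_j=F(j+1)-F(j)$ are nonincreasing. A Schreier set with minimum $j\le h$ has weight at most $F(2j)-F(j)=1$. One with minimum above $h$ has at most $h$ elements, each of weight $1/h$. The total weight is $F(N+1)-F(1)=\ell+(N+1-2^\ell)/h$. ∎

**Proposition 2:** For every $N\ge1$, with $h$ and $\ell$ as in Lemma 2,

$$\kappa_N=\ell+\frac{N+1-2^\ell}{h}.$$

**Proof.** Fix an instance, an order $\pi$ and optimal weights $y_S$. Given $\mathbf s\in\mathcal S$ and a Schreier set $S$, put agents $1,\dots,|S|$ on the positions $s_j$, $j\in S$, in the order required by $\pi$. Leave the others idle, and call the result $\mathbf s^S$. Each of these positions receives an agent whose range is at least that of its original occupant. Writing $p_{ij}=p_{ij}(s_j)$, we get

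$$P_i(\mathbf s^S)\ge1-\prod_{j\in S}(1-p_{ij})\ge\sum_{j\in S}p_{ij}\prod_{j'=1}^{j-1}(1-p_{ij'}).$$

The last summands, taken over all $j$, add up to $P_i(\mathbf s)$. Hence $\sum_Sy_SP_i(\mathbf s^S)\ge P_i(\mathbf s)$. Drawing $\mathbf s$ from a maximizer in (1), and $S$ with probability $y_S/\chi_N$, gives $C_\pi\ge C/\chi_N$.

For the reverse inequality, take sites $1<\dots<N$, and give site $j$ and agent $j$ the level $j$. Then $V=1$. Prescribe the order $s_N\le\dots\le s_1$. If an ordered placement serves $S$, the site $\min S$ receives an agent $j\le\min S$. The other sites of $S$ receive distinct agents with indices below $j$, so $S$ is a Schreier set. Thus $V_\pi\le1/\chi_N$, and Lemma 1 with $\varepsilon\to0$ gives $\kappa_N\ge\chi_N$. ∎

The dual weights $w_j=\log_2(1+1/j)$ and the cover by the sets $\{2^m,\dots,2^{m+1}-1\}$ show that $\log_2(N+1)\le\kappa_N\le\lceil\log_2(N+1)\rceil$.

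## IV. Choosing the Order

The preceding lower bound disappears if the order is reversed. In general, however, an optimal distribution mixes configurations with many different orders, and a single order must imitate all of them. We first find a coordinate on the line in which conflicts between agents are evenly spread.

**Lemma 3:** Let $e=1,\dots,Q$ have masses $\nu_e\ge0$ and widths $w_e>0$. There are coordinates $0\le z_1\le\dots\le z_Q\le1$ such that, for every $f$,

$$\sum_{e>f:\ z_e-z_f<w_e}\nu_e\ \le\ \sum_e\nu_ew_e .\tag{2}$$

**Proof.** For a probability vector $\sigma$, put $z_e=\sum_{f<e}\sigma_f$, and let $g_f(\sigma)$ be the left side of (2). This function is lower semicontinuous, so the set $Z_f$ of vectors satisfying (2) for $f$ is closed. Moreover,

$$\sum_f\sigma_fg_f(\sigma)=\sum_e\nu_e\sum_{f<e:\ \sigma_f+\dots+\sigma_{e-1}<w_e}\sigma_f\le\sum_e\nu_ew_e.$$

Hence every $\sigma$ belongs to some $Z_f$ with $\sigma_f>0$. The Knaster–Kuratowski–Mazurkiewicz lemma [11] states that closed subsets of the simplex with this property have a common point. ∎

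We now divide the team. Some agents are dedicated to places where demand is dense in the new coordinate. Others form a randomly shifted grid, whose conflicts are handled by sampling and cancellation, as in contention resolution schemes [12].

**Proposition 3:** Every instance with $N\ge2$ agents has an order $\pi$ with $C\le455\sqrt{\log_2N}\,C_\pi$.

**Proof.** Let $\mu$ be a finitely supported maximizer for $C$. A *request* is a pair $e=(j,s)$ with mass $\nu_e=\mu(s_j=s)>0$. Put $p_i(e)=p_{ij}(s)$. For a set $Y$ of requests, let

$$\Lambda_i(Y)=\min\Big\{1,\sum_{e\in Y}\nu_ep_i(e)\Big\}.$$

For any partition of the requests into sets $Y$, we have $\mathbb E_\mu P_i\le\sum_Y\Lambda_i(Y)$. We will construct an order $\pi$, a partition, and for each part a random configuration in $\mathcal S_\pi$ such that

$$\mathbb EP_i\ge\Lambda_i(Y)/c_Y\quad\text{for all }i.\tag{3}$$

Mixing these configurations with probabilities proportional to $c_Y$ then gives $C\le C_\pi\sum_Yc_Y$.

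For each $j\le15$, the requests of agent $j$ form a part with $c_Y=1$, since agent $1$ can copy agent $j$ while the others are idle. This settles $N\le15$.

Otherwise, put $n=\lfloor\log_2N\rfloor$ and $\delta=n^{-1/2}$. For $4\le m\le n$, *class* $m$ consists of the requests with $2^m\le j<2^{m+1}$, and has mass at most $2^m$. We reserve for it the agents with indices in $[2^{m-1},2^m)$, whose ranges are large enough. Split them into $2^{m-2}$ *local* agents and $2^{m-2}$ *grid* agents.

Put $d_m=2^{4-m}$, and give the requests of class $m$ the width $\delta d_m$. Sort the requests of all classes by position and apply Lemma 3. Say that $e$ *shadows* $f$ if $e>f$ and $z_e-z_f<w_e$. The mass shadowing any request is at most

$$\sum_m2^m\delta d_m\le16\sqrt n.\tag{4}$$

*Step 1: local agents.* Call a request *crowded* if it is shadowed by mass more than $10$ from its own class. Scan each class from left to right. On meeting a crowded request that is not yet bundled, start a *bundle*, and add consecutive requests of the class until its mass reaches $4$. Bundles have mass in $[4,5)$, so each can be given its own local agent. Order these agents by the first requests of their bundles.

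The *span* of a bundle consists of all requests, of any class, from its first member to its last. Beyond the bundle, its class contains mass more than $5$ that shadows the first member, and hence the whole span. Spans from one class are disjoint. By (4), each request therefore lies in at most $4\sqrt n$ spans. Greedy coloring of intervals splits the bundles into at most $4\sqrt n$ groups, each with disjoint spans.

Let $Y$ be the union of one group. Independently for each of its bundles, send the local agent to request $e$ with probability $\nu_e/5$, and otherwise leave it idle. This respects the order of the local agents, and

$$\mathbb EP_i\ge1-\exp\Big(-\tfrac15\sum_{e\in Y}\nu_ep_i(e)\Big)\ge\Lambda_i(Y)/10.$$

*Step 2: grid agents.* Let $Y$ consist of the remaining requests. None is crowded. Those of class $m$ with coordinates in a half-open interval of length $\delta d_m$ thus have mass at most $11$.

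Assign to the grid agents of class $m$ the multiples of $d_m$ in $[-2,2)$ as *offsets*, and order all grid agents by offset. Draw $\xi$ uniformly from $[0,1)$. An agent of class $m$ with offset $o$ has the window $[\xi+o,\xi+o+\delta d_m)$. Given $\xi$, the agents independently choose at most one request each. An agent chooses a request $e\in Y$ of its class with probability $\alpha\nu_e$ if $z_e$ is in its window, where $\alpha=1/100$.

Let $E_e$ be the event that $z_e$ lies in a window of its class. Then $\Pr(E_e)=\delta$. For requests $e,f$ of classes $m\le m'$,

$$\Pr(E_e\cap E_f)\le\delta\big(\delta+2^{m-m'}\big).\tag{5}$$

Indeed, $E_f$ is determined by $\xi\bmod d_{m'}$. Given this value, $\xi\bmod d_m$ is uniform on $2^{m'-m}$ equally spaced points, at most $\delta2^{m'-m}+1$ of which produce $E_e$.

Cancel every chosen request that is shadowed by another chosen request. Send agents to the surviving requests they chose, and leave the rest idle. If $f<e$ both survive, then $z_f\le z_e-w_e$, so the agent of $f$ has the smaller offset. The order of the grid agents is therefore respected.

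By (4), (5) and the mass bound $11$, a chosen request is cancelled with conditional probability at most

$$\alpha\Big(16\sqrt n\,\delta+11\sum_{m\in\mathbb Z}2^{-|m|}\Big)=49\alpha<\tfrac12.$$

Two distinct requests are both chosen with probability at most $\alpha^2\delta\nu_e\nu_f$. For a given target $i$, take $\theta\in(0,1]$ with $\theta\sum_{e\in Y}\nu_ep_i(e)=\Lambda_i(Y)$. Lower each detection probability to $\theta p_i(e)$ and apply Bonferroni's inequality:

$$\mathbb EP_i\ge\tfrac12\alpha\delta\Lambda_i(Y)-\tfrac12\alpha^2\delta\Lambda_i(Y)^2\ge\frac{\Lambda_i(Y)}{400\sqrt n}.$$

Finally, let $\pi$ be any order extending those of the local agents and of the grid agents. Then (3) holds with $\sum_Yc_Y\le15+40\sqrt n+400\sqrt n\le455\sqrt n$. ∎

## V. A Lower Bound for All Orders

We show next that the exponent $1/2$ in Proposition 3 cannot be lowered. An ordered team resembles a short word whose subsequences must cover a longer word. Two ideas come from related problems. One is to place patterns at many scales, so that one word cannot match them all [13], [14]. The other is to limit the total change in slope of a path across scales [15], [16].

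Let $q$ be a large power of two. Asymptotic notation refers to $q\to\infty$, with absolute constants. Set

$$l=\log_2q,\qquad b=q^5,\qquad\tau=q^{-3},\qquad K=l^4,\qquad k=\lfloor q/l^3\rfloor.$$

We construct a site system that $K$ unrestricted placements serve completely, but that $k$ ordered placements cannot nearly serve, whatever the order.

**The site system.** A *cell of depth* $j$ is an interval $[ib^{-j},(i+1)b^{-j})\subseteq[0,1)$ with $i$ an integer. It has $b$ children of depth $j+1$. There are $q$ *stages* $t=0,\dots,q-1$. Stage $t$ has the *block depths* $2qt+1,\dots,2qt+q$ and the *levels* $2qt+q+1,\dots,2qt+2q$.

Go through the block depths $j$ of a stage in increasing order. For each cell of depth $j-1$ not contained in a block of this stage, declare its children numbered $q,2q,\dots,b$ to be *blocks*. The blocks of one stage are disjoint. Since $(1-1/q)^{q-1}>1/3$, the number $n_j$ of blocks of depth $j$ satisfies

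$$\frac{b^j}{3q}\le n_j\le\frac{b^j}{q}.\tag{6}$$

Assign to each block one of the $q$ levels of its stage. The *sites* of a block of level $m$ are the cells of depth $m$ inside it, and they have level $m$. The sum $\Sigma$ of the lengths of all sites lies in $[q/3,q]$. Choose distinct marker points, one in each site, and order the sites by their markers. We regard placements as maps from agents to markers.

Call the assignment *balanced* if no cell has more than $2b/q^2$ children that are blocks of the same level. There are then at most $2b^m/q$ sites of level $m$. We provide $N_m=\lceil2b^m/(qK)\rceil$ agents of each level $m$, so that

$$V\ge1/K,\qquad\sum_mN_m\le b^{2q^2}.\tag{7}$$

In Lemmas 4–6, fix a balanced assignment, an order of the agents, and $k$ ordered placements. The *length* of a family of sites is the sum of their lengths. A *witness* for a site is a pair $(a,\gamma)$, where $a$ is an agent of the site's level and $\gamma$ is one of the $k$ placements, sending $a$ to that site. The first lemma shows that agents can rarely be reused within a block.

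**Lemma 4:** After discarding served sites of length $o(q)$, one can choose a witness for each remaining served site so that no agent witnesses more than three sites of any block.

**Proof.** At most $b^{m-1}$ agents have level below $m$. Sites served by agents of lower level therefore have length at most $q^2k/b=o(1)$. Discard them, and choose witnesses for the other served sites.

Sort the $k$ positions of each agent $a$ as $\gamma^{(1)}(a)\le\dots\le\gamma^{(k)}(a)$. Each $\gamma^{(i)}$ is nondecreasing in $a$. For a cell $v$, let $\Psi(v)$ be the sum of $1/(i'-i)$ over those pairs $i<i'$ for which some agent has both its $i$th and $i'$th positions in $v$. Then $\Psi$ is monotone under inclusion, and $0\le\Psi\le k(1+\ln k)$.

Among the sites that $a$ witnesses in a block $v$, keep the leftmost, the rightmost, and one containing the most positions of $a$, counted with multiplicity. Discard the rest.

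Let $y$ be one of these discarded sites, containing $c$ positions of $a$. Within $v$, the agent has at least one position on each side of $y$, and at least $c$ on one side. Suppose that $\gamma^{(i)}(a)$ is to the left of $y$ and $\gamma^{(i')}(a)$ is to the right. Then $\gamma^{(i)}(a')\notin y$ for $a'\le a$, and $\gamma^{(i')}(a')\notin y$ for $a'\ge a$. The pair $(i,i')$ therefore does not count in $\Psi(y)$. Using the nearest $c$ indices on one side and the nearest index on the other gives

$$\Psi(v)-\Psi(y)\ge\frac1{c+1}+\dots+\frac1{2c}\ge\frac12.$$

The blocks and sites containing a given point form a nested chain, with at most one of each per stage. The point thus lies in at most $2k(1+\ln k)$ sites discarded in this step. Their length is $O(kl)=o(q)$. ∎

We next measure how a placement stretches the team. Let $\omega_m$ be the uniform probability measure on the agents of level $m$, and put $\omega=q^{-2}\sum_m\omega_m$. Give agent $a$ the coordinate $z(a)=\omega\{a':a'<a\}$. If $a$ has level $m$, then

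$$\omega(a)\le b^{-m}\le\frac{3}{qK}\,\omega_m(a).\tag{8}$$

For a placement $\gamma$, let $G(s)=\omega\{a:\gamma(a)<s\}$. For a cell $v=[s,s')$ with parent $u$, define

$$I(v)=[G(s),G(s')),\qquad\lambda(v)=\frac{|I(v)|}{|v|},\qquad X(v)=\frac{\lambda(v)+\tau}{\lambda(u)+\tau},$$

with $I([0,1))=[0,1)$ and $\lambda([0,1))=1$. Since $\gamma$ is ordered, $\gamma(a)\in v$ implies $z(a)\in I(v)$. Call a block $v$ *regular for* $\gamma$ if $\tau\le\lambda(u)\le1/\tau$ and $\lambda(v)\le2\lambda(u)$. Finally, put $\eta_j(\gamma)=\sum_v|v|\,|X(v)-1|$, summed over the cells of depth $j$.

**Lemma 5:** Each placement satisfies $\sum_{j\le2q^2}\eta_j(\gamma)=O(q\sqrt l)$. The sites whose block is not regular for their witnessing placement have length $o(q)$.

**Proof.** The average of $X$ over the children of any cell is $1$. Summing over all cells of depths $1,\dots,2q^2$ and telescoping gives

$$\sum_v|v|\big(X(v)-1-\ln X(v)\big)=-\sum_v|v|\ln X(v)\le\ln(1+1/\tau)=O(l).\tag{9}$$

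Pinsker's inequality, applied to the probability vectors $(|v|)$ and $(|v|X(v))$ at each depth, yields $\sum_j\eta_j^2=O(l)$. The first claim follows by Cauchy–Schwarz.

For a fixed $\gamma$, regularity can fail in three ways.

*Case 1:* $\lambda(u)>1/\tau$. Such cells $u$ have length at most $\tau$ per depth, hence $O(1)$ in total.

*Case 2:* $\lambda(u)<\tau$. At each depth, the agents placed in such cells have $\omega$-mass at most $\tau$. By (8), they witness length at most $3q\tau/K$ through $\gamma$. The total over all depths is $O(1)$.

*Case 3:* $\lambda(u)\ge\tau$ and $\lambda(v)>2\lambda(u)$. Then $X(v)\ge3/2$. The terms on the left of (9) are nonnegative, so these cells $v$ have length $O(l)$.

Summing over the placements gives $O(kl)=o(q)$. ∎

The third lemma shows that each agent is useful at only a few depths.

**Lemma 6:** Each agent can be declared *special* at $O(l)$ block depths of its stage so that the following holds. Apart from sites of length $o(q)$, the agent witnessing a site is special at the depth of that site's block.

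**Proof.** Fix a level $m$, and transfer $\omega_m$ to $[0,1)$ through $z$. For $0\le j\le m$, let $\Phi_j(z)$ be the maximum of $\omega_m(Q)/|Q|$ over cells $Q\ni z$ of depth at most $j$. Put $\Phi_{-1}=1$.

The intervals $[z(a),z(a)+\omega(a))$ are disjoint. By (8), $\omega_m(Q)\le q^2(|Q|+b^{-m})$, so $1\le\Phi_j\le2q^2$. The set $\{\Phi_j>c\}$ is a disjoint union of cells with $\omega_m(Q)>c|Q|$, and so has measure at most $1/c$. Hence $\int_0^1\Phi_j=O(l)$.

Declare an agent $a$ of level $m$ special at a block depth $j$ of its stage if

$$\Phi_{j+1}(z(a))>2\Phi_{j-2}(z(a)).$$

Since $\Phi_j$ is nondecreasing in $j$, this happens at most $3\log_2(2q^2)$ times.

By Lemma 5, we need only consider regular blocks. Fix $\gamma$ and $j$, and let $v$ be a regular block of depth $j$ and level $m$, with parent $u$. Because $1/b\le\tau$, the cells of depth $j+1$ meeting $I(v)$ have total length at most $4|I(u)|/b$. If such a cell $Q$ contains the coordinate of a nonspecial level-$m$ agent placed in $v$, then $\omega_m(Q)\le2|Q|\sup_{I(u)}\Phi_{j-2}$.

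By balance, the nonspecial agents placed in all these blocks have $\omega_m$-mass at most

$$\frac{16}{q^2}\sum_u|I(u)|\sup_{I(u)}\Phi_{j-2}\le\frac{48}{q^2}\int_0^1\Phi_{j-2}=O(l/q^2).$$

The inequality holds because the intervals $I(u)$ in the sum are disjoint and have length at most $b^{-(j-2)}$, while $\Phi_{j-2}$ is constant on cells of that length. For $j\le2$ it is immediate, since $\Phi_{j-2}=1$.

By (8), the corresponding sites have length $O(l/(q^3K))$. Summing over $k$ placements, $q^2$ levels and $q$ depths per level gives $O(kl/K)=o(q)$. ∎

Together, these lemmas turn a successful order into a short description of the block levels. A *list system* at depth $j$ attaches to each block of that depth a list of at most $q/l$ levels.

**Lemma 7:** For each block depth $j$, there is a family $\mathcal F_j$ of $e^{O(n_j/l)}$ list systems, not depending on the assignment, with the following property. Suppose that the assignment is balanced and that, for some order, $k$ ordered placements serve sites of length at least $0.9\Sigma$. Then, for some $j$, a member of $\mathcal F_j$ lists the true levels of at least $n_j/5$ blocks.

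**Proof.** *Step 1: choosing a depth.* Discard the unserved sites and the exceptional sites of Lemmas 4–6. Call a block *full* if at least half of its sites remain. The other blocks have length at most $2(0.1+o(1))\Sigma\le\Sigma/4$. The depths at which at least half of the blocks are full therefore carry block length at least $\Sigma/2$. By (6), there are at least $q^2/6$ such depths.

Give each agent of level $m$ the weight $b^{-m}$, and let $H_j$ be the total weight of the agents special at $j$. Lemma 6 and (8) give $\sum_jH_j=O(q/l^3)$. Lemma 5 gives $\sum_j\sum_\gamma\eta_j(\gamma)=O(q^2l^{-5/2})$. One of the above depths thus satisfies

$$H_j=O\big(1/(ql^3)\big),\qquad\sum_\gamma\eta_j(\gamma)=O(l^{-5/2}).\tag{10}$$

Fix this $j$, and put $\Delta=b^{-j}$ and $D=\lfloor n_j/l^2\rfloor$.

*Step 2: choosing representatives.* By Lemmas 4 and 6, the remaining sites of a full block of depth $j$ and level $m$ have at least $b^{m-j}/6$ distinct witnessing agents, all special at $j$. Select each level-$m$ agent that is special at $j$ independently with probability $12b^{j-m}$.

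All the witnessing agents of a given full block are missed with probability at most $e^{-2}$. The expected number selected is $12b^jH_j=O(n_j/l^3)$. By Markov's inequality, some outcome $U$ has at most $D$ agents and misses at most half of the full blocks. For at least $n_j/4$ blocks $v$ of depth $j$, there are then $a\in U$ and $\gamma$ such that

$$a\text{ has the level of }v,\qquad\gamma(a)\in v,\qquad v\text{ is regular for }\gamma.\tag{11}$$

*Step 3: recording the placements.* For each $\gamma$, consider the cells $u$ of depth $j-1$ with $\tau\le\lambda(u)\le1/\tau$. Cut the children of each $u$ into consecutive *runs*. A run ends as soon as the sum of $|\lambda(v)/\lambda(u)-1|$ over it exceeds $q$, or at the last child. Each summand is at most $2|X(v)-1|$. By (10), the number of runs over all placements is at most

$$kb^{j-1}+\frac{2b^j}{q}\sum_\gamma\eta_j(\gamma)\le D.$$

Give a run with left endpoint $s$ the *value* $G(s)$, and an agent $a\in U$ the value $z(a)$. Merge all runs and agents into one sequence sorted by value. In ties, runs precede agents, and runs of the same placement keep their left-to-right order. The *record* consists of:

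1. the values in this sequence, rounded down to multiples of $\tau\Delta$;
2. a label for each entry, giving for an agent its level, and for a run its placement index and $\lambda(u)$ rounded down to a power of $1+1/b$;
3. the set of pairs (placement index, left endpoint) of the runs.

Items 1 and 3 are multisets of at most $2D$ elements from fixed sets of size at most $q^6D$. Each label has $q^{O(1)}$ possibilities. There are therefore $q^{O(D)}=e^{O(n_j/l)}$ possible records, over all assignments, orders and placements.

*Step 4: recovering the levels.* Suppose that (11) holds. The run containing $v$ is the last run of $\gamma$ preceding $a$ in the merged sequence, so the record determines its left endpoint $s$. If $v$ begins at $s+i\Delta$, the definition of a run and the regularity of $v$ give

$$\Big|\frac{z(a)-G(s)}{\lambda(u)\Delta}-i\Big|\le q+2.$$

Rounding the numerator changes the quotient by at most $1$. Since $i<b$, rounding $\lambda(u)$ changes it by at most $2$ more. The record thus predicts the left endpoint of $v$ to within $2q\Delta$, which leaves at most five blocks of depth $j$.

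For each pair $(a,\gamma)$ for which the record yields a prediction, add the level of $a$ to the lists of these candidate blocks. There are at most $5kD\le5qn_j/l^5$ additions. At most $5n_j/l^4$ lists therefore exceed size $q/l$, and we empty them. The resulting list system depends only on the record, and it contains the true levels of at least $n_j/5$ blocks. Let $\mathcal F_j$ consist of the list systems of all possible records. ∎

**Proposition 4:** For all sufficiently large $N$,

$$\frac{\sqrt{\log_2N}}{(\log_2\log_2N)^8}\ \le\ \kappa_N^*\ \le\ 455\sqrt{\log_2N}.$$

**Proof.** The upper bound is Proposition 3. For the lower bound, assign levels to blocks independently and uniformly within each stage. By Chernoff's bound, balance fails at a given cell and level with probability at most $e^{-q^3/3}$. There are $e^{O(q^2l)}$ such pairs, so the assignment is balanced with probability $1-o(1)$.

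A fixed list system contains the true levels of at least $n_j/5$ blocks with probability at most $2^{n_j}l^{-n_j/5}$. For large $q$, the union bound over $\mathcal F_j$ is at most $2^{-n_j}$. Since $n_j\ge q^4/3$, the sum over the $q^2$ block depths is $o(1)$.

By Lemma 7, there is thus a balanced assignment for which, under every order, any $k$ ordered placements serve length less than $0.9\Sigma$. If $V_\pi\ge3/k$, then $k$ independent samples from an optimal distribution would serve expected length at least $(1-e^{-3})\Sigma>0.9\Sigma$. Hence $V_\pi<3/k$ for all $\pi$.

Adding agents that qualify for no site changes neither this bound nor $V$. Lemma 1 and (7) therefore give

$$\kappa_N^*\ge\frac{k}{3K}\ge\frac{q}{4l^7}\qquad\text{whenever }\log_2N\ge10q^2l.$$

Take the largest power of two $q$ satisfying this condition. Then $q/l^7$ has order $\sqrt{\log N}/(\log\log N)^{15/2}$, which proves the claim. ∎

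## VI. Examples

**Small teams.** Proposition 2 gives the following values.

| $N$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| $\kappa_N$ | 1 | 2 | 2 | 5/2 | 8/3 | 3 | 3 | 13/4 |

For $N=4$, agent $1$ performs its own task for $2/5$ of the time. Agents $1$ and $2$ then replace each of the pairs $\{2,3\}$, $\{2,4\}$ and $\{3,4\}$ for $1/5$ of the time. This guarantees $2/5$ of the unconstrained capacity under any order, and no larger fraction can be guaranteed.

**Contact on an optimal trajectory.** Let $L=12$ and $T=1$. Put targets at $1,2,10$, with $B=(1,1,2)$, $A_i=1/2$ and $R_i(0)=3$. The left agent has range $4$ and starts at $7.5$. The right agent has range $12$ and starts at $8.5$. Let $d$ and $d'$ be their respective distances from the third target.

No $R_i$ can reach zero, so $J$ equals a constant plus $\int_0^1(1-t)\sum_iB_i(1-P_i)\,dt$. On all reachable configurations,

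$$\sum_iB_i(1-P_i)=\frac{17}{12}-\frac{d'(4-d)}{24}.$$

The speed bound gives $d\ge2.5-t$ and $d'\le1.5+t$, and the no-crossing constraint gives $d'\le d$. The unique maximizer of $d'(4-d)$ is therefore $(d,d')=(2.5-t,\,1.5+t)$ for $t\le1/2$, and $(2,2)$ afterwards.

These points form a feasible trajectory, which is thus the unique optimum. The agents meet at time $1/2$ and remain in contact. Proposition 3 of [2] therefore does not hold for arbitrary unequal ranges.

## VII. Conclusion

For agents with arbitrary sensing ranges on a line, we have determined the exact worst-case capacity loss caused by a prescribed order. For the best order, we have determined it up to a power of $\log\log N$. By Proposition 1, loads between the constrained and unconstrained capacities separate bounded cost from cost that grows linearly with the horizon.

The results for the best order are asymptotic, and Proposition 3 improves on Proposition 2 only for very large teams. It remains open whether the $\log\log N$ factors can be removed, and how the loss depends on the ratio of the largest to the smallest range.
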